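# The Exact Detection Boundary for Two-Sample Mutual Information under Gross-Error Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing the equality of two densities when each sample contains a fraction of arbitrary outliers. For differences in a Sobolev ball, we find the exact asymptotic value of the smallest generalized mutual information that any test can detect. It is the minimum, over a bandwidth, of an approximation term, a sampling term and a contamination term. The last is governed by the sharp constant in a Nash inequality. The formula holds for every contamination fraction tending to zero. On the torus it covers Shannon's mutual information and the whole extended Bregman class. A trimmed kernel test, defined by a convex feasibility problem, attains the boundary without knowledge of the common density. The formula also ranks the divergences by the number of outliers they tolerate, and the squared $L_2$-distance ranks first.

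**Keywords:** Mutual Information, Nonparametric Two-Sample Test, Gross-Error Model, Exact Minimax Asymptotics, Nash Inequality, Trimming

## 1. Introduction

A robust test gives up some power in return for protection against outliers. For simple and parametric hypotheses the price is known exactly, through the work of Huber (1965) [11] and Rieder (1978) [19]. Nonparametric testing has an exact theory too. Ermakov (1990) [8] found the best asymptotic power against a smooth signal in white noise, and Ingster and Suslina (2003) [12] developed the subject in depth. That theory assumes clean data.

Guha and Chothia (2014) [9] and Guha et al. (2021) [10] test equality of two distributions through the mutual information (MI) between an observation and its sample label. Pyne (2026) [18] extends this approach to the extended Bregman divergences of Basak and Basu (2022) [3], with the aim of combining stability and power. That paper compares divergences by influence functions and simulation. It leaves open how well any test can do, which test does best, and how the choice of divergence matters.

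The nonparametric results under contamination that we know of concern rates. For estimation, see Chen et al. (2016) [5], Liu and Gao (2019) [16] and Uppal et al. (2020) [21]. For testing, Acharya et al. (2021) [1] treat discrete distributions, and Schrab and Kim (2025) [20] treat separation in maximum mean discrepancy. Kania et al. (2025) [14] give rates for tolerant goodness-of-fit testing, including smooth densities in $L_1$, and identify the limited tolerance of the chi-square statistic. For clean data, Li and Yuan (2024) [15] give the two-sample rate over Sobolev classes. We are not aware of an exact detection boundary under contamination for a smoothness class. Rates cannot select a divergence when the density is bounded below, because all smooth divergences then share one rate.

The contributions of this paper are as follows.

(a) We obtain the exact detection boundary over all tests, for any generalized MI satisfying (A1) below and any vanishing contamination (Theorem 3.1).

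(b) We construct a test that attains it, with an explicit kernel and local bandwidth (Theorem 3.2).

(c) We show that, with smoothness $s$ in dimension $d$, outliers cost nothing asymptotically exactly when their number is $o(n^{2s/(4s+d)})$ (Corollary 4.1).

(d) We show that the relative loss from contamination depends on the divergence through one number, which the squared $L_2$-distance maximizes (Corollary 4.2).

(e) We show that the untrimmed $L_2$ plug-in test misses the boundary under heavy contamination, however it is calibrated (Proposition 4.2).

Several ingredients are borrowed. The frequency weights and the diffuse prior are localized forms of Ermakov's. Hiding a difference inside the contamination is the modulus-of-continuity argument of [5]. Accepting when some trimming fits the null follows Donoho and Liu (1988) [7] and Álvarez-Esteban et al. (2012) [2]; see Inouzhe Valdes (2026) [13] for a recent use of trimming with kernels. The new step is a decoupling lemma. It shows that, for a suitable test, sampling error and contamination can hide only asymptotically orthogonal parts of the alternative.

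Section 2 formulates the problem. Section 3 gives the boundary and the test, and Section 4 draws the consequences for robustness. Section 5 concludes. The proofs are in the Appendix.

## 2. Generalized Mutual Information under Contamination

### 2.1 The Divergence and Its Local Form

The sample space $\mathcal Y$ is $\mathbb R^d$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The sample sizes are $n_0,n_1$. We put $n=n_0+n_1$ and $\nu=n_0n_1/n$, and assume $n_x/n\to p_x\in(0,1)$.

For a convex $\phi$ and an index $k>0$, let
$$D(u,v)=\phi(u^k)-\phi(v^k)-(u^k-v^k)\phi'(v^k).$$
The generalized MI [18] of two densities is
$$I(f_0,f_1)=\sum_{x=0}^1\int D(p_xf_x,\,p_x\bar f),\qquad \bar f=p_0f_0+p_1f_1 .$$

We work near a fixed density $f$. Write $|g|_s^2=\int|\nabla^sg|^2$, where $\nabla^s g$ is the array of all $s$-fold partial derivatives. Define
$$\mathcal F_n=\{(f_0,f_1)\text{ densities}:\ \|f_x-f\|_\infty\le\eta_n\ (x=0,1),\ \ |f_0-f_1|_s\le L\}.$$
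Only the difference of the densities is required to be smooth.

We observe independent samples $Y_{x1},\dots,Y_{xn_x}$ from $(1-\epsilon_x)f_x+\epsilon_xQ_x$, $x=0,1$. The laws $Q_0,Q_1$ are arbitrary. The fractions $\epsilon_x$ are given and may depend on $n$, and $\epsilon=\epsilon_0+\epsilon_1$. We make the following assumptions.

**(A1)** One of the following holds.

- (i) $\mathcal Y=\mathbb T^d$, $f$ is continuous and positive, and $\phi''$ is continuous and positive on $(0,\infty)$.
- (ii) $\mathcal Y=\mathbb R^d$, $f$ is uniformly continuous, $k=1$, and $\phi''$ is continuous and positive on $[0,\infty)$.

**(A2)** $L>0$ and the integer $s>d/2$ are fixed, and $\epsilon\to0$.

**(A3)** $\eta_n\to0$ and $\eta_n/\bar h^{\,s-d/2}\to\infty$, where $\bar h=n^{-2/(4s+d)}+\epsilon^{2/(2s+d)}$.

Case (i) includes Shannon's MI and the generalized S-Bregman family. Case (ii) includes the squared $L_2$-distance and the Bregman exponential divergence, with no tail condition on $f$.

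Put $\varkappa(u)=k^2u^{2k-2}\phi''(u^k)$ and
$$W=\tfrac12p_0^2p_1^2\{\varkappa(p_0f)+\varkappa(p_1f)\},\qquad \bar W=\sup W. \tag{2.1}$$
Under (A1), $W$ is uniformly continuous and bounded away from $0$ and $\infty$. For the S-divergence with parameters $(\alpha,\lambda)$, $W$ is proportional to $f^{\alpha-1}$.

**Lemma 2.1.** *Uniformly on $\mathcal F_n$, $I(f_0,f_1)=(1+o(1))\int W(f_0-f_1)^2$.*

### 2.2 The Testing Problem

Fix error probabilities $\gamma_0,\gamma_1>0$ with $\gamma_0+\gamma_1<1$. Put $z_x=\Phi^{-1}(1-\gamma_x)$ and $z=z_0+z_1>0$.

**Definition 2.1.** The *detection boundary* $I_n^*$ is the infimum of the numbers $\iota>0$ for which some test, possibly randomized, satisfies the following for all $(f_0,f_1)\in\mathcal F_n$ and all $Q_0,Q_1$:

- it rejects with probability at most $\gamma_0$ if $f_0=f_1$;
- it accepts with probability at most $\gamma_1$ if $I(f_0,f_1)\ge\iota$.

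## 3. A Minimax Two-Sample Test

### 3.1 The Exact Detection Boundary

Define two constants depending only on $s$ and $d$:
$$\tau=(2\pi)^{-d}\int(1-|\omega|^{2s})_+^2\,d\omega,$$
$$\mathcal N=\sup\Big\{\|v\|_2^2-|v|_s^2:\ v\in H^s(\mathbb R^d),\ \int v_+\le1,\ \int v_-\le1\Big\}.$$
The bound $|\hat v|\le2$ and Plancherel's identity give $\mathcal N<\infty$. Dilation gives $\mathcal N>0$. Thus $\mathcal N$ is the sharp constant in an additive form of the inequality of Nash (1958) [17]. Put
$$\mathcal S=\Big(2\tau\int f^2W^{2+d/(2s)}\Big)^{1/2},\qquad \mathcal G=\mathcal N\,\bar W^{1+d/(2s)}.$$

**Theorem 3.1.** *Under (A1)–(A3), $I_n^*/J_n\to1$, where*
$$J_n=\min_{h>0}\Big\{L^2h^{2s}+\frac{z\,\mathcal S}{\nu h^{d/2}}+\frac{\mathcal G\,\epsilon^2}{h^{d}}\Big\}. \tag{3.1}$$

Only the sum $\epsilon_0+\epsilon_1$ enters, so it does not matter which sample holds the outliers. From now on $h$ denotes the minimizer in (3.1). It is the unique solution of
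$$L^2h^{2s}=\frac d{4s}\frac{z\mathcal S}{\nu h^{d/2}}+\frac d{2s}\frac{\mathcal G\epsilon^2}{h^d}. \tag{3.2}$$
Consequently
$$h\asymp\bar h,\qquad J_n\asymp h^{2s},\qquad n^{-1}=O(h^{2s+d/2}),\qquad \epsilon=O(h^{s+d/2}). \tag{3.3}$$

**Corollary 3.1.** *Let $d=s=1$ and $I=\|f_0-f_1\|_2^2$. Then*
$$I_n^*\sim\min_{h>0}\Big\{L^2h^2+\frac{4z\|f\|_2}{\nu\sqrt{15\pi h}}+\frac{\epsilon^2}{\pi h}\Big\}.$$

### 3.2 The Trimmed Kernel Test

For a kernel $K$ write $K_a=a^{-d}K(\cdot/a)$. Fix $\delta>0$ and choose an even $K\in C_c^\infty(\mathbb R^d)$ with
$$\hat K(\omega)^2\ge1-|\omega|^{2s}-\delta,\qquad \big|\,\|K*K\|_2^2-\tau\big|\le\delta. \tag{3.4}$$
Such a kernel is obtained by multiplying the inverse Fourier transform of $(1-|\omega|^{2s})_+^{1/2}$ by a wide smooth cutoff. The local bandwidth is $h(y)=hW(y)^{-1/(2s)}$. Put
$$R(y,y')=\int W(a)K_{h(a)}(a-y)K_{h(a)}(a-y')\,da .$$
We write $\langle\mu,R\mu'\rangle$ for the associated bilinear form on measures. Also fix an even probability density $\Lambda\in C_c^\infty(\mathbb R^d)$, and let $b=h/\log(1/h)$.

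A *trimming* is a collection of weights $t_{xi}\in[0,1]$ with
$$\sum_i(1-t_{xi})\le m_x:=n_x\epsilon_x+(1+n\epsilon)^{1/2}\log n,\qquad x=0,1 .$$
It defines the signed measure
$$\Delta_t=n_0^{-1}\sum_it_{0i}\delta_{Y_{0i}}-n_1^{-1}\sum_it_{1i}\delta_{Y_{1i}}.$$
Finally let
$$\hat D=\sum_{x,i}n_x^{-2}R(Y_{xi},Y_{xi}),\qquad \sigma_n^2=\frac{2\|K*K\|_2^2}{\nu^2h^d}\int f^2W^{2+d/(2s)}.$$

**The test** accepts if and only if some trimming satisfies both
$$\langle\Delta_t,R\Delta_t\rangle-\hat D\le z_0\sigma_n+\delta h^{2s}\qquad\text{and}\qquad\|\Lambda_b*\Delta_t\|_\infty\le h^{s-3d/8}. \tag{3.5}$$

The form $\langle\Delta_t,R\Delta_t\rangle$ is the $W$-weighted squared distance between two trimmed kernel density estimates. Both constraints are convex in $t$.

**Theorem 3.2.** *Assume (A1)–(A3) and let $\kappa>0$. For all small $\delta$ and all large $n$, the test (3.5) meets both requirements of Definition 2.1 with $\iota=(1+\kappa)J_n$. This remains true when $W$, $h$ and $\sigma_n$ are computed from a pilot estimate of $f$ based on $\lceil\sqrt n\rceil$ observations set aside.*

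### 3.3 Decoupling of Noise and Contamination

Theorem 3.2 rests on three lemmas. Their $o(1)$ terms may depend on $\delta$, but are uniform in the densities, contaminations, functions and measures involved. Put
$$\mathcal Q(\varphi)=\int W\varphi^2-h^{2s}|\varphi|_s^2,\qquad\|\varphi\|_h^2=\|\varphi\|_2^2+h^{2s}|\varphi|_s^2 .$$

**Lemma 3.1.** *Let $\varphi\in H^s(\mathcal Y)$.*

(a) $\mathcal Q(\varphi)\le\langle\varphi,R\varphi\rangle+(\delta\bar W+o(1))\|\varphi\|_h^2$.

(b) *If $\int\varphi_+\le e$ and $\int\varphi_-\le e$, then $\mathcal Q(\varphi)\le(1+o(1))\,\mathcal Ge^2h^{-d}+o(1)\|\varphi\|_h^2$.*

The next lemma shows that the two bounds add without a cross term. This is the purpose of the second constraint in (3.5).

**Lemma 3.2.** *Let $g\in H^s(\mathcal Y)$ with $|g|_s\le L$, and put $\Theta^2=\|g\|_2^2+h^{2s}$. Let $v$ be a signed measure whose positive and negative parts each have mass at most $\epsilon+o(h^{s+d/2})$. If $\zeta=g-v$ satisfies $\|\Lambda_b*\zeta\|_\infty\le2h^{s-3d/8}$, then*
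$$\int Wg^2\le L^2h^{2s}+\langle\zeta,R\zeta\rangle+\mathcal G\epsilon^2h^{-d}+\{(1+L^2)\bar W\delta+o(1)\}\Theta^2 .$$

Generate each observation by first deciding whether it is an outlier. Let $t^\circ$ be the indicator of the clean observations. With $g=f_0-f_1$, put $Z=\Delta_{t^\circ}-g$.

**Lemma 3.3.** *Uniformly over $\mathcal F_n$ and $Q_0,Q_1$, the weights $t^\circ$ form a trimming with probability tending to one, and:*

(a) $\|\Lambda_b*Z\|_\infty+\|RZ\|_\infty=o_P(h^{s-3d/8})$;

(b) $\langle g,RZ\rangle=o_P(h^s\|g\|_2)$;

(c) $\langle Z,RZ\rangle-\hat D=U+o_P(h^{2s})$, *where $U/\sigma_n$ converges in law to $N(0,1)$.*

## 4. Robustness Studies

### 4.1 The Tolerated Number of Outliers

Let $h_0$ be the minimizer in (3.1) at $\epsilon=0$. Define the *tolerance* $\epsilon_*$ by $\epsilon_*^2=z\mathcal Sh_0^{d/2}/(\nu\mathcal G)$. Then $n\epsilon_*\asymp n^{2s/(4s+d)}$.

**Corollary 4.1.** *Under (A1)–(A3), the ratio of $I_n^*$ to its value for clean data is asymptotic to $\Upsilon(\epsilon/\epsilon_*)$, where*
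$$\Upsilon(u)=\frac{4s}{4s+d}\min_{t>0}\Big\{\frac d{4s}t^{2s}+t^{-d/2}+u^2t^{-d}\Big\}.$$
*The ratio tends to one if and only if $\epsilon/\epsilon_*\to0$. If $\epsilon/\epsilon_*\to\infty$, then*
$$I_n^*\sim\Big(1+\frac{2s}d\Big)L^2\Big(\frac{d\,\mathcal G\epsilon^2}{2sL^2}\Big)^{2s/(2s+d)}. \tag{4.1}$$

**Remark 4.1.** The second-order influence function in [18] contains the square of a Dirac mass. The coefficient $\mathcal Gh^{-d}$ of $\epsilon^2$ in (3.1) is a finite counterpart of its supremum, and no test can improve on it.

### 4.2 The Choice of Divergence

Define
$$\mathcal R_\phi=\int f^2\,(W/\bar W)^{2+d/(2s)},$$
which is unchanged when $\phi$ is multiplied by a constant.

**Corollary 4.2.** *Under (A1), $\epsilon_*=C(\sqrt{\mathcal R_\phi}/\nu)^{(2s+d)/(4s+d)}$, where $C$ depends only on $s,d,L,z$. Hence the squared $L_2$-distance has the largest tolerance. For the S-divergences on the torus, the tolerance does not depend on $\lambda$. It increases strictly with $\alpha\in[0,1]$ unless $f$ is uniform.*

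Each MI is compared here with its own clean benchmark. The ordering in $\alpha$ agrees with the trend in the simulations of [18], where the power divergences ($\alpha=0$) were the least stable. On unbounded support the effect of $\alpha$ already appears in the exponent.

**Proposition 4.1.** *Let $\mathcal Y=\mathbb R^d$, let $f$ be uniformly continuous, and assume (A2)–(A3). For an S-divergence with $0\le\alpha<1$, there is $c>0$ such that, for large $n$,*
$$I_n^*\ge c\,\epsilon^{1+\alpha(2s-d)/(2s+d)}.$$

This is of larger order than the value $\epsilon^{4s/(2s+d)}$ in (4.1). So the boundedness of $W$ cannot be dropped from Theorem 3.1.

### 4.3 The Plug-in Test

For the squared $L_2$-distance, the statistic of [18] is a multiple of $T=\|H_a*\Delta_1\|_2^2$. Here $\Delta_1$ is the untrimmed difference of the empirical measures, and $H$ is a bounded, even, compactly supported probability density.

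**Proposition 4.2.** *Assume (A1)–(A3), let $I$ be the squared $L_2$-distance, and let $\epsilon/\epsilon_*\to\infty$. Fix $H$ and a bandwidth $a$ proportional to $h$. There is $\kappa>0$ with the following property. Any test that rejects for large $T$ and has level $\gamma_0$ under contamination has power tending to zero at some contaminated alternatives in $\mathcal F_n$ with $I\ge(1+\kappa)J_n$.*

## 5. Concluding Remarks

The least favourable alternative has two parts. A diffuse oscillation is hidden by sampling error, and a concentrated bump is hidden by the outliers. They share one smoothness budget, and (3.1) describes the best way to divide it.

The results are asymptotic, and the test takes $s$, $L$ and the contamination fractions as known. The case $s\le d/2$ is not covered. For S-divergences with $\alpha<1$ on unbounded support, we have only the lower bound of Proposition 4.1.

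## 6. Appendix

We write $\|v\|$ for the total variation norm of a measure. Call a kernel $S$ *$c$-banded* if
$$|S(y,y')|\le ch^{-d}\,\mathbf 1\{|y-y'|\le C_0h\},$$
where $C_0$ is a large fixed constant. The Schur test and the Cauchy–Schwarz inequality give, for such a kernel,
$$|\langle g-v,S(g-v)\rangle|\le Cc\,\big(\|g\|_2+h^{-d/2}\|v\|\big)^2. \tag{6.1}$$

The kernels $R$ and $h\nabla R$ are $O(1)$-banded. Put $\rho_w=w\,K_a*K_a$ with $a=w^{-1/(2s)}$. By the uniform continuity of $W$,
$$R(y,y')-h^{-d}\rho_{W(y)}\big((y-y')/h\big)\quad\text{is }o(1)\text{-banded}. \tag{6.2}$$
By (3.4) and scaling,
$$\hat\rho_w(\omega)\ge w-|\omega|^{2s}-\delta w,\qquad\|\rho_w\|_2^2=w^{2+d/(2s)}\|K*K\|_2^2. \tag{6.3}$$

### Lemma 2.1

We have $D(u,v)=\int_v^u\int_v^tk^2(tt')^{k-1}\phi''(t'^k)\,dt'\,dt$. By (A1), the integrand is uniformly continuous and bounded away from zero on the relevant range. At $u=p_xf_x$ and $v=p_x\bar f$, both arguments equal $p_xf+o(1)$ uniformly, and $|u-v|=p_0p_1|f_0-f_1|$. Sum over $x$ and integrate. ∎

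### Lemma 3.1

Plancherel's identity gives $h^l|\varphi|_l\le\|\varphi\|_h$ for $0\le l\le s$. For a smooth cutoff $\chi$, Leibniz's rule gives, on its support,
$$|h^s\nabla^s(\chi\varphi)-\chi h^s\nabla^s\varphi|\le C_\chi h\sum_{l<s}h^l|\nabla^l\varphi|. \tag{6.4}$$

(a) Take a smooth partition $\sum_j\chi_j^2=1$ made of lattice translates of one bump of small diameter. By (6.4),
$$h^{2s}\sum_j|\chi_j\varphi|_s^2\le h^{2s}|\varphi|_s^2+O(h)\|\varphi\|_h^2 .$$
Let $w_j$ be a value of $W$ on the support of $\chi_j$. Let $R_j$ be convolution with $h^{-d}\rho_{w_j}(\cdot/h)$. By (6.3) and Plancherel's identity,
$$w_j\|\chi_j\varphi\|_2^2-h^{2s}|\chi_j\varphi|_s^2\le\langle\chi_j\varphi,R_j\chi_j\varphi\rangle+\delta\bar W\|\chi_j\varphi\|_2^2 .$$

Now sum over $j$. By (6.2), the kernel $\sum_j\chi_j(y)\chi_j(y')R_j(y-y')$ differs from $R$ by a $(c+o(1))$-banded kernel. Also $|W-\sum_jw_j\chi_j^2|\le c$. Here $c$ tends to zero with the diameter of the bump. Apply (6.1), let $n\to\infty$, and then let the diameter tend to zero.

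(b) On $\mathbb R^d$, write $\varphi=e\,a^{-d}v(\cdot/a)$ with $a=h\bar W^{-1/(2s)}$. The definition of $\mathcal N$ gives
$$\bar W\|\varphi\|_2^2-h^{2s}|\varphi|_s^2\le\mathcal Ge^2h^{-d}. \tag{6.5}$$

On the torus, take $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$. Apply (6.5) to $\chi\,\varphi(\cdot+y)$, regarded as a function on $\mathbb R^d$, and average over $y\in\mathbb T^d$. By (6.4),
$$\|\chi\|_2^2\big(\bar W\|\varphi\|_2^2-h^{2s}|\varphi|_s^2\big)\le\mathcal Ge^2h^{-d}+O(h)\|\varphi\|_h^2 .$$
Since $\|\chi\|_2$ can be arbitrarily close to one, (b) follows. ∎

### Lemma 3.2

Let a bar denote convolution with $\Lambda_b*\Lambda_b$, so that $\bar g=\bar v+\bar\zeta$. We have $|\bar g|_s\le L$ and $\|g-\bar g\|_2\le Cb|g|_1\le C(b/h)\|g\|_h$. Hence
$$\int Wg^2\le L^2h^{2s}+\mathcal Q(\bar g)+o(\Theta^2). \tag{6.6}$$

By (3.3), $\|\bar v\|_1=O(h^{s+d/2})$. Placing the derivatives on one factor $\Lambda_b$ gives
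$$\|\bar\zeta\|_\infty+h^{2s}\|\nabla^{2s}\bar\zeta\|_\infty\le C(h/b)^{2s}h^{s-3d/8}.$$
Integrate by parts in the third term below. Each of
$$\int\bar v\bar\zeta,\qquad\int W\bar v\bar\zeta,\qquad h^{2s}\int\nabla^s\bar v\cdot\nabla^s\bar\zeta$$
is then $O(h^{2s+d/8}\log^{2s}(1/h))=o(h^{2s})$. Therefore
$$\mathcal Q(\bar g)=\mathcal Q(\bar v)+\mathcal Q(\bar\zeta)+o(h^{2s}),\qquad\|\bar v\|_h^2+\|\bar\zeta\|_h^2\le(1+L^2+o(1))\Theta^2 .$$

Convolution with a probability density does not increase the mass of the positive or negative part. So Lemma 3.1(b) gives $\mathcal Q(\bar v)\le\mathcal G\epsilon^2h^{-d}+o(\Theta^2)$. Lemma 3.1(a) gives
$$\mathcal Q(\bar\zeta)\le\langle\bar\zeta,R\bar\zeta\rangle+\{(1+L^2)\bar W\delta+o(1)\}\Theta^2 .$$

Smoothing $R$ in both arguments by $\Lambda_b*\Lambda_b$ changes it by an $O(b/h)$-banded kernel. By (6.1), $\langle\bar\zeta,R\bar\zeta\rangle=\langle\zeta,R\zeta\rangle+o(\Theta^2)$. Substitute these bounds in (6.6). ∎

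### Lemma 3.3

By Chebyshev's inequality, the number $N_x$ of outliers in sample $x$ is at most $m_x$ with probability tending to one. By (3.3), $nh^{s+d/2}$ grows at least as a power of $n$. Hence
$$m_x/n_x=\epsilon_x+o(h^{s+d/2}). \tag{6.7}$$

Condition on the outlier indices, with $N_x\le m_x$. Enumerate the clean observations as $Y_i$, with densities $f_{(i)}$ and coefficients $a_i=1/n_0$ or $a_i=-1/n_1$. Then $Z=Z'+B$, where
$$Z'=\sum_ia_i(\delta_{Y_i}-f_{(i)}),\qquad B=\frac{N_1}{n_1}f_1-\frac{N_0}{n_0}f_0 .$$
Both $\|B\|_2$ and $\|B\|_\infty$ are $O(h^{s+d/2})$.

(a) Let $\varphi=RZ'$ and $a=h$, or let $\varphi=\Lambda_b*Z'$ and $a=b$. Fix $r>\max(8,d)$. The densities are bounded and $na^d\to\infty$. Rosenthal's inequality, integrated over $\mathcal Y$, therefore gives
$$E\int(|\varphi|^r+a^r|\nabla\varphi|^r)\le C(na^d)^{-r/2}.$$
Morrey's inequality on cubes of side $a$ now gives
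$$\|\varphi\|_\infty=O_P\big(a^{-d/r}(na^d)^{-1/2}\big). \tag{6.8}$$
By (3.3), $(nh^d)^{-1/2}=O(h^{s-d/4})$. Since $r>8$, the bound (6.8) is $o_P(h^{s-3d/8})$. The contribution of $B$ is smaller.

(b) The variable $\langle g,RZ'\rangle$ is centred, with variance at most $C\|Rg\|_2^2/n\le C\|g\|_2^2/n$. Also $n^{-1/2}=o(h^s)$ and $|\langle g,RB\rangle|\le C\|g\|_2\|B\|_2$.

(c) The argument for (b) shows that the terms containing $B$ are $o_P(h^{2s})$. Put
$$R_{ij}=\langle\delta_{Y_i}-f_{(i)},R(\delta_{Y_j}-f_{(j)})\rangle,\qquad U=\sum_{i\ne j}a_ia_jR_{ij}.$$
The functions $Rf_x$ are bounded, so $R_{ij}=R(Y_i,Y_j)+O(1)$. Hence $\sum_ia_i^2R_{ii}$ differs from the clean part of $\hat D$ by $O(1/n)$. The outliers contribute $O(h^{s+d/2}/(nh^d))$ to $\hat D$. Both errors are $o(h^{2s})$.

We have $\sum_ia_i^2\sim1/\nu$. With (6.2) and (6.3), this gives $\operatorname{Var}U\sim\sigma_n^2\asymp n^{-2}h^{-d}$.

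We use de Jong (1987) [6, Proposition 3.2]. It states that a sum $\sum_{i<j}U_{ij}$ of degenerate functions of pairs of independent variables is asymptotically normal if
$$\sum EU_{ij}^4,\qquad\sum EU_{ij}^2U_{il}^2,\qquad\sum EU_{ij}U_{jl}U_{lm}U_{mi},$$
summed over distinct indices, are of smaller order than its squared variance. Because $R$ is banded, these sums are $O(n^{-6}h^{-3d})$, $O(n^{-5}h^{-2d})$ and $O(n^{-4}h^{-d})$. Each is $o(n^{-4}h^{-2d})$. ∎

### Theorem 3.2

*Level.* If $g=0$, then $\Delta_{t^\circ}=Z$. By Lemma 3.3, the rejection probability is at most
$$P(U>z_0\sigma_n+\delta h^{2s}/2)+o(1).$$
Since $\sigma_n=O(h^{2s})$, its upper limit is strictly below $\gamma_0$.

*Power.* Suppose a trimming $t$ satisfies (3.5) and $t^\circ$ is a trimming. Put $v=\Delta_{t^\circ}-\Delta_t$ and $\zeta=g-v$, so that $\Delta_t=\zeta+Z$.

The positive part of $v$ comes from clean points trimmed in sample 0 and outliers kept in sample 1. Its mass is at most $m_0/n_0+m_1/n_1$. The same bound holds for the negative part. By (6.7) and Lemma 3.3(a), the hypotheses of Lemma 3.2 hold outside an event of vanishing probability that does not depend on $t$.

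Next, $|\langle v,RZ\rangle|\le\|v\|\,\|RZ\|_\infty=o_P(h^{2s})$, uniformly in $t$. The first constraint in (3.5) and Lemma 3.3(b),(c) therefore give
$$\langle\zeta,R\zeta\rangle\le z_0\sigma_n-U+\delta h^{2s}+o_P(\Theta^2).$$

The event $-U\le z_1\sigma_n+\delta h^{2s}$ has probability with lower limit strictly above $1-\gamma_1$. On this event, Lemma 3.2 and (3.4) show that acceptance implies
$$\int Wg^2\le J_n+(C\delta+o_P(1))\Theta^2,$$
with $C$ independent of $\delta$. We also have $\Theta^2\le C(\int Wg^2+J_n)$. By Lemma 2.1, the displayed inequality fails when $I\ge(1+\kappa)J_n$, provided $\delta$ is small and the $o_P(1)$ term is below $\delta$.

*Unknown $f$.* The proof uses the weight inside $R$ only through bandedness and (6.2). These properties persist if that weight converges uniformly to $W$. The proof also allows $h$ and $\sigma_n$ to be multiplied by factors tending to one.

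Let $\hat f$ be the kernel estimate from $\lceil\sqrt n\rceil$ observations of sample 0, with kernel $\Lambda$ and bandwidth $a=\max(\epsilon,1/n)^{1/(8d)}$. The outliers contribute $O_P(\epsilon a^{-d})$. Together with (6.8), this gives $\|\hat f-f\|_\infty\to0$ in probability, uniformly over $\mathcal F_n$ and $Q_0$. The estimates of $W$, $h$ and $\sigma_n$ thus have the required properties. Condition on the pilot observations and apply the argument to the rest. ∎

### Theorem 3.1

Theorem 3.2 gives $\limsup I_n^*/J_n\le1$. For the lower bound, pass to a subsequence on which
$$(\nu h^{2s+d/2})^{-1}\to a_1,\qquad\epsilon^2h^{-2s-d}\to a_2 .$$
By (3.1) and (3.2),
$$L^2=\frac d{4s}z\mathcal Sa_1+\frac d{2s}\mathcal Ga_2,\qquad\frac{J_n}{h^{2s}}\to\Big(1+\frac d{4s}\Big)z\mathcal Sa_1+\Big(1+\frac d{2s}\Big)\mathcal Ga_2. \tag{6.9}$$
Fix $\theta\in(0,1)$, close to one.

**Step 1: a bump hidden by the outliers.** Choose $v_1\in C_c^\infty(\mathbb R^d)$ with $\int(v_1)_+=\int(v_1)_-=1$ and with $\mathcal N'=\|v_1\|_2^2-|v_1|_s^2$ close to $\mathcal N$. To obtain it, cut off and mollify a near-maximizer, then add distant flat bumps to complete the masses. After optimizing over mass-preserving dilations, we may assume
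$$|v_1|_s^2=\frac d{2s}\mathcal N',\qquad\|v_1\|_2^2=\Big(1+\frac d{2s}\Big)\mathcal N' .$$

Choose $y^*$ with $W(y^*)$ close to $\bar W$. Then $\mathcal G'=\mathcal N'W(y^*)^{1+d/(2s)}$ is at most $\mathcal G$ and is close to it. Put
$$\ell=\theta^{-1}hW(y^*)^{-1/(2s)},\qquad q_\pm=\ell^{-d}(v_1)_\pm\big((\cdot-y^*)/\ell\big).$$
With $e_x=\epsilon_x/(1-\epsilon_x)$ and $e=e_0+e_1$, define the densities
$$f_0^\circ=(1-e)f+eq_+,\qquad f_1^\circ=(1-e)f+eq_-,\qquad f^\circ=(1-e)f+e_1q_++e_0q_- .$$
They lie within $O(h^{s-d/2})$ of $f$ in the supremum norm, and
$$f_0^\circ+e_0q_-=f^\circ+e_0q_+,\qquad f_1^\circ+e_1q_+=f^\circ+e_1q_- . \tag{6.10}$$

Multiply these identities by $1-\epsilon_0$ and $1-\epsilon_1$ respectively. They say that the pair $(f_0^\circ,f_1^\circ)$, contaminated by $(q_-,q_+)$, has the same law as the null pair $(f^\circ,f^\circ)$, contaminated by $(q_+,q_-)$.

Contamination by $(q_-,q_+)$ is a randomization that the statistician can perform. So a test as in Definition 2.1 yields a test for *clean* data with two properties. Its level at $(f_0^\circ,f_1^\circ)$ is at most $\gamma_0$. Its power is at least $1-\gamma_1$ at every pair in $\mathcal F_n$ with $I\ge\iota$.

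The difference $v=f_0^\circ-f_1^\circ$ satisfies
$$|v|_s^2\to\theta^{2s+d}\frac d{2s}\mathcal G'a_2,\qquad h^{-2s}\int Wv^2\to\theta^d\Big(1+\frac d{2s}\Big)\mathcal G'a_2. \tag{6.11}$$
If $a_1=0$, then (6.9) shows that $(f_0^\circ,f_1^\circ)\in\mathcal F_n$, with $I/J_n$ close to one. As $\gamma_0<1-\gamma_1$, this proves the lower bound. Assume from now on that $a_1>0$.

**Step 2: an oscillation hidden by sampling error.** Let $E$ be a finite union of closed cubes in $\{f>0\}\setminus\{y^*\}$. Let $\chi$ be the indicator of $[0,1]^d$ convolved with a smooth probability density supported in $[-c,c]^d$. The integer translates of $\chi$ sum to one.

Fix a large $M$. Pack $E$ with cubes of side $M(1+2c)h$, each containing the support of $\chi((\cdot-y_j)/(Mh))$ for a point $y_j$. For $\omega\in(2\pi/M)\mathbb Z^d\setminus\{0\}$ put
$$\psi_{j\omega}(y_j+hu)=(Mh)^{-d/2}\chi(u/M)\{\cos(\omega\cdot u)+\sin(\omega\cdot u)\}.$$
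For an $M$-periodic function $P$ we have $\int\chi(u/M)P(u)\,du=\int_{[0,M]^d}P$. Also $\chi^2\le\chi$. It follows that $\int\psi_{j\omega}=0$, and that the Gram matrix of $(\psi_{j\omega})_\omega$ is at most the identity.

With independent random signs $\xi_{j\omega}$, define
$$\zeta=\sum_{j,\omega}\xi_{j\omega}\sqrt{\mu\,\lambda_{j\omega}}\;\psi_{j\omega},\qquad\lambda_{j\omega}=f(y_j)^2\big(W(y_j)-|\omega|^{2s}\big)_+,\qquad\mu=\frac{2\theta zh^{d/2}}{\nu\mathcal S}.$$
Then $\|\zeta\|_\infty=O(h^s)$. For large $n$ the supports of $\zeta$ and $v$ are disjoint, and $(f_0^\circ+p_1\zeta,\ f_1^\circ-p_0\zeta)$ is a pair of densities with difference $g=v+\zeta$.

Polar coordinates give
$$\int(1-|\omega|^{2s})_+|\omega|^{2s}d\omega=\frac d{4s}\int(1-|\omega|^{2s})_+^2d\omega .$$
Pairing $\omega$ with $-\omega$, the expected contribution of cube $j$ to $h^{2s}|\zeta|_s^2$ is
$$\mu\|\chi\|_2^2\sum_\omega\lambda_{j\omega}\big(|\omega|^{2s}+O(1/M)\big).$$
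Its expected contribution to $\int W\zeta^2$ is asymptotic to $\mu\|\chi\|_2^2W(y_j)\sum_\omega\lambda_{j\omega}$.

Riemann summation and the law of large numbers over the cubes now give the following limits, the first two in probability:
$$|\zeta|_s^2\to\theta\frac d{4s}z\mathcal Sa_1+\beta_1,\qquad h^{-2s}\int W\zeta^2\to\theta\Big(1+\frac d{4s}\Big)z\mathcal Sa_1+\beta_2,$$
$$\frac{\nu^2\mu^2}2\sum_{j,\omega}\frac{\lambda_{j\omega}^2}{f(y_j)^2}\to\theta^2z^2+\beta_3 . \tag{6.12}$$
The errors $\beta_i$ can be made arbitrarily small by taking $E$ large, then $c$ small, then $M$ large.

Combine these limits with (6.9), (6.11) and Lemma 2.1. Given $\kappa>0$, we can choose $\theta$ and the other constants so that two things hold. The limit in (6.12) is strictly below $z^2$. With probability tending to one, the random pair lies in $\mathcal F_n$ and has $I\ge(1-\kappa)J_n$.

**Step 3: the likelihood ratio.** Give the statistician independent Poisson samples with mean sizes $n_x+n^{2/3}$. These contain at least $n_x$ points with probability tending to one, so it suffices to prove the bound in this experiment.

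The likelihood ratio of the mixture to $(f_0^\circ,f_1^\circ)$ is $\prod_j(1+X_j)$, with one factor per cube. Under $(f_0^\circ,f_1^\circ)$ the $X_j$ are independent and centred.

Fix a cube and a sign vector $\xi$. Its likelihood ratio is $\mathcal L_\xi=\prod(1+u_\xi)$, the product running over the labelled points in the cube. Here $u_\xi=p_1\zeta/f_0^\circ$ in sample 0 and $u_\xi=-p_0\zeta/f_1^\circ$ in sample 1. Let $\Pi$ be the intensity of the labelled points. For independent sign vectors $\xi^1,\dots,\xi^4$, the exponential formula for Poisson processes gives, conditionally on the signs,
$$E\prod_{i\in A}\mathcal L_{\xi^i}=\exp\Big(\sum_{S\subset A,\ |S|\ge2}c_S\Big),\qquad c_S=\int\prod_{i\in S}u_{\xi^i}\,d\Pi .$$
Since $a_1>0$, we have $c_S=O(nh^{d+s|S|})=O(h^{d/2+s(|S|-2)})$.

By symmetry of the signs, $EX_j^2=E\cosh c_{\{1,2\}}-1=(\tfrac12+o(1))Ec_{\{1,2\}}^2$. Let $\Gamma$ be the Gram matrix of $(\psi_{j\omega})_\omega$ with weight $1/f$. Its norm is at most $(1+o(1))/f(y_j)$. Since $n_0p_1^2+n_1p_0^2\sim\nu$,
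$$Ec_{\{1,2\}}^2\sim\nu^2\mu^2\sum_{\omega,\omega'}\lambda_{j\omega}\lambda_{j\omega'}\Gamma_{\omega\omega'}^2\le(1+o(1))\,\nu^2\mu^2\sum_\omega\frac{\lambda_{j\omega}^2}{f(y_j)^2}.$$
By (6.12), along a further subsequence $\sum_jEX_j^2\to\varsigma^2<z^2$.

For $EX_j^4$, expand the exponentials in powers of the $c_S$. Inclusion–exclusion keeps only monomials in which all four indices occur. Sign symmetry keeps only those in which each index occurs an even number of times. What remains is $c_{\{1,2,3,4\}}^2$ and monomials with at least three factors. Hence $EX_j^4=O(h^{d+4s}+h^{3d/2})$. There are $O(h^{-d})$ cubes, so $\sum_jEX_j^4\to0$.

Lyapunov's theorem and a Taylor expansion show that the log likelihood ratio converges in law to $N(-\varsigma^2/2,\varsigma^2)$. By the Neyman–Pearson lemma and Le Cam's third lemma, a test of asymptotic level $\gamma_0$ has limiting average power at most
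$$\Phi(\varsigma-z_0)<\Phi(z_1)=1-\gamma_1 .$$
By Step 1, no test meets Definition 2.1 with $\iota=(1-\kappa)J_n$. As $\kappa$ and the subsequence were arbitrary, $\liminf I_n^*/J_n\ge1$. ∎

### Corollaries 3.1, 4.1 and 4.2

For Corollary 3.1, $W=1$ and $\tau=8/(15\pi)$. The sharp Nash inequality on the line (Carlen and Loss (1993) [4]) states that
$$\|v\|_2^6\le\frac{27}{16\pi^2}\|v'\|_2^2\|v\|_1^4 .$$
Maximizing over $\|v'\|_2$ gives $\|v\|_2^2-\|v'\|_2^2\le1/(2\pi)$ when $\|v\|_1\le1$. Equality holds for $v=(1+\cos y)/(2\pi)$ on $[-\pi,\pi]$. For $s=1$ the functional is the sum of its values at $v_+$ and $v_-$. Two disjoint copies of opposite sign therefore give $\mathcal N=1/\pi$.

For Corollary 4.1, substitute $h=th_0$ in (3.1) and use (3.2) at $\epsilon=0$. The function $\Upsilon$ is continuous and strictly increasing, with $\Upsilon(0)=1$. If $\epsilon/\epsilon_*\to\infty$, the middle term of (3.1) is negligible. Minimizing the other two gives (4.1).

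For Corollary 4.2, (3.2) gives $h_0^{2s+d/2}=dz\mathcal S/(4s\nu L^2)$. Substitute this and $\mathcal S^2=2\tau\bar W^{2+d/(2s)}\mathcal R_\phi$ in the definition of $\epsilon_*$. The powers of $\bar W$ cancel. The index $\mathcal R_\phi$ is largest when $W$ is constant. For an S-divergence with $\alpha\le1$, $W/\bar W=(\min f/f)^{1-\alpha}$, which gives the last two claims. ∎

### Proposition 4.1

Assume $\epsilon>0$. Use Step 1 with a fixed $v_1$ and with $\ell=C_1\epsilon^{2/(2s+d)}$. Take $C_1$ large enough that $|v|_s\le L$. The height $m=\max v$ is of order $\epsilon^{(2s-d)/(2s+d)}$.

Since $f$ vanishes at infinity, we can choose $y^*$ so that $f\le m/4$ on the support of $v$. On a set of volume of order $\ell^d$ we then have $f_0^\circ\ge m/2$ and $f_1^\circ\le m/4$.

For an S-divergence, $D$ is nonnegative, positive off the diagonal, and homogeneous of degree $1+\alpha$. Hence $I(f_0^\circ,f_1^\circ)\ge c\,\ell^dm^{1+\alpha}\asymp\epsilon m^\alpha$. By (6.10), this pair cannot be distinguished from a null pair. ∎

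### Proposition 4.2

Suppose $\|g\|_2=O(h^s)$. The empirical outlier measure differs from $\epsilon_0Q_0-\epsilon_1Q_1$ by a measure whose convolution with $H_a$ has expected squared norm $O(\epsilon/(nh^d))=o(h^{2s})$. The variance bounds in Lemma 3.3(b),(c) use only bandedness, so they apply to $H_a*H_a$. They also apply conditionally on the outliers, which are independent of the clean observations. Since $(nh^{d/2})^{-1}=o(h^{2s})$ in this regime,
$$T=\|H_a\|_2^2/\nu+\|H_a*(g+\epsilon_0Q_0-\epsilon_1Q_1)\|_2^2+o_P(h^{2s}).$$

Under the null, take $Q_0,Q_1$ to be point masses at two distinct fixed points. The second term is then $V=(\epsilon_0^2+\epsilon_1^2)\|H_a\|_2^2\asymp h^{2s}$. So the critical value must be at least $\|H_a\|_2^2/\nu+V-o(h^{2s})$.

For the alternative, fix $\kappa'\in(0,1)$. Take the pair of Step 1 built for the total fraction $(1+\kappa')\epsilon$, with $\theta\ge1/2$, and contaminate it by $(q_-,q_+)$. Then
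$$g+\epsilon_0Q_0-\epsilon_1Q_1=\epsilon_0q_+-\epsilon_1q_-+(\kappa'+o(1))\,\epsilon\,(q_+-q_-).$$

The densities $q_\pm$ satisfy $\|q_\pm\|_2^2\le Ch^{-d}$, with $C$ independent of $\kappa'$, $\theta$ and $v_1$. After rescaling by $a$, their Fourier transforms are bounded by one and bounded in $L_2$. They are therefore at most $1/2$ in modulus on half of some fixed ball. The function $\hat H$ is analytic, so it is nonzero almost everywhere. Consequently
$$\|H_a*q_\pm\|_2^2\le(1-c)\|H_a\|_2^2,$$
with $c>0$ independent of the same choices.

As $H\ge0$, it follows that $\|H_a*(\epsilon_0q_+-\epsilon_1q_-)\|_2^2\le(1-c)V$. For small $\kappa'$, the second term in the expansion of $T$ is thus at most $(1-c/2)V$. The power tends to zero.

Finally, by Step 1 and (4.1), the ratio $I/J_n$ for this pair can be made arbitrarily close to $(1+\kappa')^{4s/(2s+d)}>1$. ∎
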